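\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{problem}{Problem}
\newtheorem*{remark}{Remark}
\newcommand{\DS}{\delta(\cdot,\cdot)\textnormal{-SAT}}

\title{Fault Tolerant Boolean Satisfiability\\ with Variable Break and Repair Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $\delta(r,s)$-model of a Boolean formula is a satisfying assignment in which any $r$ or fewer bit flips can be corrected by flipping at most $s$ other bits. Roy (2006) studied the existence of such models for fixed $r$ and $s$, and left open the case where the two numbers belong to the input. We settle this case for every class of formulas that he considered. The problem is $\Sigma_3^p$-complete for general, Horn, dual-Horn, $0$-valid and $1$-valid formulas, and $\Pi_2^p$-complete for affine formulas. For 2-SAT it is complete for $\Theta_2^p=\mathrm{P}^{\mathrm{NP}[\log]}$, although it is in P for every fixed $r\ge2$. The lower bounds follow from a classification of all finite Boolean constraint languages: for each of them, the problem is either in NP or complete for one of $\Theta_2^p$, $\Pi_2^p$ and $\Sigma_3^p$, according to an explicit criterion.
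\end{abstract}

\section{Introduction}

A schedule or an allocation is more useful if it can be mended cheaply after some of its decisions have been overturned. \citet{gpr} formalized this for satisfiability with their supermodels, which \citet{roy} calls $\delta(r,s)$-models. An adversary may flip up to $r$ bits of such a model (the \emph{breaks}), and flipping at most $s$ further bits must be enough to satisfy the formula again. \citet{hhw} carried the idea over to constraint satisfaction.

For fixed $r,s\ge1$, the existence of a $\delta(r,s)$-model is NP-complete \citep{gpr}. \citet{roy} examined the tractable classes of \citet{schaefer}. He gave polynomial time algorithms for 2-SAT with $r=s=1$ and for affine formulas with any fixed $r,s$. His NP-completeness results include 2-SAT with $r=1$, $s\ge2$, and Horn formulas with $r=1$, $s\ge1$. He then asked whether the general problem is $\Sigma_3^p$-complete when $r$ and $s$ are given in the input, and what happens for the restricted classes. We write $\DS$ for this problem, and prove that it is
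\begin{itemize}
\item[-] $\Sigma_3^p$-complete for general, Horn, dual-Horn, $0$-valid and $1$-valid formulas;
\item[-] $\Pi_2^p$-complete for affine formulas;
\item[-] $\Theta_2^p$-complete for 2-SAT formulas.
\end{itemize}
Thus, for the two classes where Roy found algorithms, variable budgets take the problem outside NP unless $\mathrm{NP}=\mathrm{coNP}$. We also show that 2-SAT is tractable for every fixed $r\ge2$, so that its hardness for fixed budgets is peculiar to a single break.

Our main result, Theorem~\ref{main}, covers every finite set of Boolean relations, with no assumption that constants or equality are available. It gives a criterion that places the problem in NP or makes it complete for one of the three classes above. We do not subdivide the NP case, except to show that it is in P once $r$ is at least the largest arity. The criterion cuts across Schaefer's dichotomy. For the Horn clause $x\wedge y\to z$ the problem is $\Sigma_3^p$-complete. For the gate $z=\neg(x\wedge y)$, whose satisfiability problem is NP-complete, it is only $\Pi_2^p$-complete.

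The closest later work that we know concerns recoverable robust optimization. \citet{glw}, \citet{jkz} and \citet{gw} prove $\Sigma_3^p$-hardness for many such problems, including a version of 3-SAT. In view of their results, the answer for general formulas is the expected one. Their instances, however, specify which elements are exposed to the adversary. Here every variable can be broken, including the auxiliary variables of a gadget, and this is the main obstacle for restricted formulas. \citet{bhms} classify the related single-stage problem of finding a nearest model. Our affine result is analogous to the $\Pi_2^p$-completeness of the covering radius of a linear code \citep{mcl}.

\medskip\noindent\emph{Organization of the paper:} Section~\ref{defs} fixes the notation. Section~\ref{class} states the classification, proves the upper bounds and prepares the reductions. Section~\ref{lower} proves the lower bounds, and Section~\ref{future} lists some remaining questions.

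\section{Definitions and Notations}\label{defs}

A \emph{language} $\Gamma$ is a finite set of Boolean relations, and $k\ge2$ denotes a bound on their arities. A \emph{$\Gamma$-formula} is a conjunction of constraints $R(v_1,\dots,v_l)$ with $R\in\Gamma$. Variables may be repeated, and constants are not allowed. We say that $\Gamma$ \emph{expresses} a relation if that relation is the set of models of a $\Gamma$-formula, without extra variables.

Let $X$ be a model. An assignment $Y$ \emph{flips} $v$ if $Y(v)\ne X(v)$. A \emph{repair} of a set $B$ of variables is a model that flips all of $B$. Its \emph{size} is the number of variables outside $B$ that it flips. We call $X$ a \emph{$\delta(r,s)$-model} if every $B$ with $|B|\le r$ has a repair of size at most $s$.

\begin{problem}[$\DS(\Gamma)$]\ \\
\textbf{Instance:} A $\Gamma$-formula $\phi$ and integers $r,s\ge0$.\\
\textbf{Question:} Is some model of $\phi$ a $\delta(r,s)$-model?
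\end{problem}

Both budgets can be capped at the number of variables, so their encoding does not matter.

A relation is \emph{bijunctive} if a 2-CNF formula defines it, or equivalently if it is closed under coordinatewise majority. It is \emph{affine} if linear equations modulo $2$ define it, or equivalently if it is closed under $x\oplus y\oplus z$. It is \emph{$0$-valid} (\emph{$1$-valid}) if it contains the all-$0$ (all-$1$) tuple. It is \emph{upward closed} if changing a $0$ to a $1$ never leaves it. Write $\bar t$ for the complement of a tuple $t$. A relation is \emph{complementive} if it is closed under $t\mapsto\bar t$.

\begin{definition}
A tuple $t\in R$ is \emph{reversible} if $\bar t\in R$. Likewise, a model is reversible if its complement is a model. The set of relations in $\Gamma$ that have a reversible tuple is denoted by $\Gamma^\circ$. A relation is \emph{rigid} if, up to the order of its coordinates, it is a Cartesian product of one or more relations, each having exactly two reversible tuples.
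\end{definition}

A language has one of these properties of relations if all its members do.

\begin{lemma}\label{basic}
\begin{itemize}
\item[(i)] If $r\ge k$, every $\delta(r,s)$-model of a $\Gamma$-formula is reversible.
\item[(ii)] A bijunctive relation with a reversible tuple is rigid.
\item[(iii)] An affine relation with a reversible tuple is complementive.
\item[(iv)] A rigid complementive relation is a product of pairs $\{t,\bar t\}$, and so is both affine and bijunctive.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), break all the variables of any one constraint. For (ii), take a defining 2-CNF formula without tautologies. It has no unit clause, and a tuple is reversible iff it makes exactly one literal of each clause true. Each connected component therefore defines a factor with exactly two reversible tuples. Part (iii) follows from $\bar u=u\oplus t\oplus\bar t$. In (iv), every tuple of every factor is reversible.
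\end{proof}

\noindent\emph{Complexity classes:} All reductions are polynomial time many-one reductions. The truth of quantified Boolean sentences with prefix $\forall\exists$ is $\Pi_2^p$-complete, and with prefix $\exists\forall\exists$ it is $\Sigma_3^p$-complete \citep{stock}. The class $\Theta_2^p$ consists of the problems solvable in polynomial time with logarithmically many NP queries. The following problem is $\Theta_2^p$-hard \citep{wagner,bh}: given pairs $(F_i,F_i')$ of 3-CNF formulas, is there an $i$ with $F_i$ satisfiable and $F_i'$ unsatisfiable?

\section{Complexity of Finding $\delta(r,s)$-models}\label{class}

\begin{theorem}\label{main}
Let $\Gamma$ be any finite Boolean constraint language.
\begin{itemize}
\item[(a)] If $\Gamma^\circ$ is bijunctive and affine, then $\DS(\Gamma)$ is in NP, and its restriction to $r\ge k$ is in P.
\item[(b)] If $\Gamma^\circ$ is bijunctive but not affine, then $\DS(\Gamma)$ is $\Theta_2^p$-complete.
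\item[(c)] If $\Gamma^\circ$ is not bijunctive, but is affine or is rigid, then $\DS(\Gamma)$ is $\Pi_2^p$-complete.
\item[(d)] If $\Gamma^\circ$ is neither affine nor rigid, then $\DS(\Gamma)$ is $\Sigma_3^p$-complete.
\end{itemize}
\end{theorem}

By Lemma~\ref{basic}(ii), exactly one case applies.

\begin{example}\label{ex}
Each of the clauses $x\to y$ and $x\vee y$ falls under (b). The equation $x\oplus y\oplus z\oplus w=0$ falls under (c). So do the gates $z=x\wedge y$ and $z=\neg(x\wedge y)$, which have two reversible tuples each. The clause $x\wedge y\to z$ has seven tuples, six of them reversible, and falls under (d).
\end{example}

\subsection{Upper bounds}

\begin{lemma}\label{upper}
The membership claims of Theorem~\ref{main} hold.
\end{lemma}

\begin{proof}
Membership in $\Sigma_3^p$ follows from the definition. Instances with $r<k$ are in NP, since we can guess a model and a repair for each of the polynomially many break sets. So let $r\ge k$. By Lemma~\ref{basic}(i), we may reject if a relation outside $\Gamma^\circ$ occurs, and we need only consider reversible models.

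If $\Gamma^\circ$ is affine, the flips that lead from one model to another are the solutions of the homogeneous system. They do not depend on the model. It suffices to test one model, found by Gaussian elimination, and this is a $\Pi_2^p$ question.

Suppose that $\Gamma^\circ$ is rigid. Replace each constraint by its factors, and split the formula into connected components $\phi_1,\dots,\phi_m$. In a reversible model of $\phi_i$, one value determines all the others by propagation. So either we reject, or we find the only two reversible models $X_{i,0},X_{i,1}$ of each $\phi_i$. Let $f(i,\epsilon,j)$ be the maximum, over sets $B$ of at most $j$ variables of $\phi_i$, of the least size of a repair of $B$ in $X_{i,\epsilon}$. Repairs exist because the complement is a model. The instance is positive iff
\begin{equation}\label{table}
\exists\,\epsilon\in\{0,1\}^m:\quad \max_{j_1+\dots+j_m\le r}\ \sum_i f(i,\epsilon_i,j_i)\le s .
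\end{equation}
Call a table of nonnegative integers \emph{feasible} if it satisfies \eqref{table} in place of $f$. Feasibility of a given table is in NP, as dynamic programming computes the maximum. It is preserved when entries are decreased.

The statement ``$f'\le f$ entrywise'' is in $\Sigma_2^p$: guess a break set for each entry, and check that it has no smaller repair. The instance is negative iff some $f'\le f$ is infeasible. Hence the problem is in $\Pi_2^p$.

If $\Gamma^\circ$ is bijunctive, a smallest repair can be computed in polynomial time. Flip $B$, and while some clause is false, flip its one unflipped variable. Every such flip is forced. So ``$f'\le f$'' is now in NP, and binary search finds the sum $\sigma$ of all entries of $f$ with logarithmically many NP queries. One more query asks for a feasible $f'\le f$ whose entries sum to $\sigma$. Hence the problem is in $\Theta_2^p$.

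In case (a), Lemma~\ref{basic}(ii)--(iv) shows that $X_{i,0}$ and $X_{i,1}$ are the only models of $\phi_i$. A worst break set takes one variable from each of the $\min(r,m)$ largest components, so the answer is found in polynomial time.
\end{proof}

\begin{corollary}
For each fixed $r\ge2$, the existence of a $\delta(r,s)$-model of a 2-SAT formula is decidable in polynomial time, even if $s$ is part of the input.
\end{corollary}

\begin{proof}
Let there be $n$ variables. Compute $f$ by enumerating the break sets. A choice of $\epsilon_1,\dots,\epsilon_i$ affects \eqref{table} only through the $r+1$ maxima obtained by distributing at most $0,1,\dots,r$ breaks over the first $i$ components. There are at most $(n+1)^{r+1}$ such vectors. We compute the attainable ones for $i=1,\dots,m$ in turn.
\end{proof}

\subsection{Tools for the reductions}

A lower bound for $\Gamma^\circ$ is one for $\Gamma$, so \emph{from now on we assume that $\Gamma=\Gamma^\circ$}. Exchanging $0$ and $1$ in all relations changes neither the complexity nor the case of Theorem~\ref{main}.

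\begin{lemma}\label{types}
If $\Gamma$ is complementive and some relation of $\Gamma$ omits a tuple, then $\Gamma$ expresses $x=y$ or $x\ne y$. If $\Gamma$ is not complementive, then up to exchanging $0$ and $1$ it has one of these types:
\begin{itemize}
\item[(A)] $\Gamma$ is $0$-valid and $1$-valid, and expresses $x\to y$;
\item[(B)] $\Gamma$ is $1$-valid and expresses $x\vee y$;
\item[(C)] $\Gamma$ expresses $x\ne y$, and also $(x\to y)\wedge(x'\ne x)\wedge(y'\ne y)$.
\end{itemize}
\end{lemma}

\begin{proof}
To \emph{collapse} $R$ along a tuple $u$, put $x$ where $u$ is $1$ and $y$ elsewhere. Suppose that $\Gamma$ is $0$-valid and $1$-valid. Collapsing along $u\notin R$ gives $x\to y$ if $\bar u\in R$, and $x=y$ otherwise. This settles both claims for such $\Gamma$.

If $R$ is not $0$-valid, collapsing it along a reversible tuple gives $x\vee y$ when $R$ is $1$-valid, and $x\ne y$ otherwise. The dual statement also holds. So a language with exactly one of the two validities has type B, up to exchange, and it is not complementive. A language with neither expresses $x\ne y$, if necessary as $(x\vee y)\wedge(\neg x\vee\neg y)$.

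In the last case, suppose that $u\notin R$ and $\bar u\in R$, and let $t\in R$ be reversible. Where $u_j\ne t_j$, put $x$ if $t_j=0$ and $x'$ if $t_j=1$. Where $u_j=t_j$, put $y$ or $y'$ by the same rule. Add $x'\ne x$ and $y'\ne y$. The values $00,11,01,10$ of $(x,y)$ produce $t,\bar t,\bar u,u$, so $\Gamma$ has type C.
\end{proof}

It is convenient to work with weights. A \emph{weighted instance} consists of a formula, integer weights $w(v)\ge0$ written in unary, and budgets $r\ge k$ and $s$. The \emph{cost} of a repair is the total weight of all flipped variables, including the broken ones. A model is \emph{robust} if it is reversible and every set of at most $r$ variables has a repair of cost at most $s$.

\begin{lemma}\label{weights}
The existence of a robust model of a weighted $\Gamma$-formula reduces to $\DS(\Gamma)$ if
\begin{itemize}
\item[(i)] $\Gamma$ expresses $x=y$ or $x\ne y$, as it does in types A and C; or
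\item[(ii)] $\Gamma$ is upward closed and expresses $x\vee y$.
\end{itemize}
In type C, the weighted formula may also contain arbitrary two-literal clauses.
\end{lemma}

\begin{proof}
For the last claim, give each variable a negated copy of weight $0$. Breaking the copy is the same as breaking the variable, and all two-literal clauses can now be expressed. Next let $\nu$ be the number of variables. Keep $r$, and put $W=2\nu+r+1$ and $s'=Ws+2\nu$, so that $W(s+1)>s'+r$.

(i) Attach $Ww(v)+1$ new variables to each $v$ by equalities or disequalities. Models correspond bijectively, and a break at a new variable acts as a break at $v$. A repair of cost $c$ now flips between $Wc$ and $Wc+2\nu$ variables. By Lemma~\ref{basic}(i), robust models correspond exactly to $\delta(r,s')$-models.

(ii) Replace each $v$ of positive weight by $Ww(v)$ \emph{twins} and as many \emph{partners}, with a clause $p\vee q$ for every twin $p$ and partner $q$. A variable of weight $0$ is its own only twin. Replace each constraint by all its versions obtained by choosing a twin for each variable. Let $\pi(Y')(v)$ be the conjunction of the values that $Y'$ gives to the twins of $v$. By upward closure, $Y'$ satisfies all these versions iff $\pi(Y')$ is a model. A reversible model gives one value to all twins of $v$ and the opposite value to its partners. Thus reversible models correspond bijectively, and each $v$ of positive weight has a \emph{$0$-side} and a \emph{$1$-side}.

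Suppose that $X$ is robust. Given new breaks, take a repair $Y$ of cost at most $s$ for the original variables they belong to. Flip the broken variables and, for each $v$ flipped by $Y$, its whole $0$-side (or $v$ itself if $w(v)=0$). The result $Y'$ satisfies the new clauses and $\pi(Y')\ge Y$. It is a repair of size at most $s'$.

Conversely, take a $\delta(r,s')$-model and a set $B$ of at most $r$ original variables. For each $v\in B$, break one variable on its $1$-side (or $v$ itself), and let $Y'$ be a repair of size at most $s'$. Then $\pi(Y')$ flips $B$. Whenever $\pi(Y')$ flips a variable of positive weight, $Y'$ flips its whole $0$-side. So $\pi(Y')$ costs at most $(s'+r)/W<s+1$.
\end{proof}

\noindent\textbf{Notation:} Let $K$ be a bipartite graph with a left and a right side. The formula $\phi_K$ has one clause for each edge $uv$ with $u$ on the left. This clause is $u\to v$ in type A, and $u\vee v$ in types B and C. Each variable occurs with a single sign. In a reversible model, call a variable a \emph{source} if its literal is true and a \emph{sink} otherwise. Two facts are immediate:
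\begin{itemize}
\item[(K1)] The reversible models arise by choosing, independently in each component of $K$, which side consists of sources. The other side consists of sinks.
\item[(K2)] Flipping a set of variables in such a model gives a model iff the set contains all neighbors of each source in it.
\end{itemize}

The last tool turns a universal quantifier into a break set. The idea of giving the adversary one option for each truth value, and a budget for only one of the two, is taken from \citet{glw}. We use blocks of variables so that some spare breaks do him no good. For a sentence
\[ \Psi=\exists a\in\{0,1\}^n\ \forall b\in\{0,1\}^m\ \exists c\ F(a,b,c), \]
call $a$ \emph{good} if $\forall b\,\exists c\,F(a,b,c)$. We allow $n=0$, which gives the $\Pi_2^p$-complete problem.

\begin{lemma}\label{encode}
Put $d=2n+2+k$. From $\Psi$ one can compute in polynomial time a 3-CNF formula $F^*(a,x,y)$ and a polynomially bounded integer $r\ge d$ as follows. Call the variables $x$ \emph{inputs}. An \emph{$a$-answer} to a set $B$ of inputs is a model of $F^*$ that extends $a$ and makes all of $B$ true.
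\begin{itemize}
\item[(i)] If $a$ is good, every set of at most $r$ inputs has an $a$-answer.
\item[(ii)] If $a$ is not good, some set of $r-d$ inputs has none.
\item[(iii)] Every variable occurs in a clause. Every clause has three literals, possibly repeated, and involves at most one input.
\end{itemize}
\end{lemma}

\begin{proof}
Take a block of $d+1$ inputs for each pair $(j,\epsilon)$ with $1\le j\le m$ and $\epsilon\in\{0,1\}$, and put $r=m(d+1)+d$. A block is \emph{full} if all its inputs are true. Consider this condition on $a,x,b,c$:
\begin{quote}
either some $j$ has neither of its blocks full, or $F(a,b,c)$ holds and none of the blocks $(j,1-b_j)$ is full.
\end{quote}
Let $F^*$ be a standard 3-CNF encoding of it, where $y$ consists of $b$, $c$ and auxiliary variables. Equivalent copies of the inputs and tautological clauses ensure (iii).

For (i), make exactly the given inputs true. At most $m$ blocks are full. Either some $j$ has no full block, or the full blocks are exactly the $(j,b_j)$ for some $b$, and then we choose a suitable $c$. For (ii), take a $b$ with no suitable $c$, and the union of the blocks $(j,b_j)$.
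\end{proof}

\section{Lower Bounds for Restricted Boolean Formulas}\label{lower}

\subsection{Finding $\delta(r,s)$-models for 2-SAT}

The algorithm of Lemma~\ref{upper} uses its oracle for two purposes: to compute the table $f$, and to test its feasibility. We start from a problem with the same two stages. Write $\alpha(G)$ for the independence number of $G$.

\begin{problem}[Conditional 3-SAT]\ \\
\textbf{Instance:} Clauses $C_1,\dots,C_m$, each on three distinct variables among $v_1,\dots,v_n$; a unary integer $\kappa$; and graphs $G_1,\dots,G_m$ promised to have $\alpha(G_i)\le\kappa$. Clause $C_i$ is \emph{active} if $\alpha(G_i)=\kappa$.\\
\textbf{Question:} Can all active clauses be satisfied together?
\end{problem}

\begin{lemma}
Conditional 3-SAT is $\Theta_2^p$-hard.
\end{lemma}

\begin{proof}
Given pairs $(F_i,F_i')$, take new variables $z_i$ and encode $(\bigvee_i z_i)\wedge\bigwedge_i(z_i\to F_i)$ by clauses that are always active. Write each $\neg z_i$ as four clauses using two dummy variables, and make these active iff $F_i'$ is satisfiable. The usual reduction from 3-SAT to independent set supplies a graph for this, whose independence number is at most the number of clauses of $F_i'$, with equality iff $F_i'$ is satisfiable. Adding isolated vertices makes all thresholds equal.
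\end{proof}

Given an instance, put $q_i=i+2mi^2$, $Q=6q_m+\kappa+k$, $T=19Q$, and
\[ d_{i,1}=5Q+q_i,\qquad d_{i,2}=6Q+q_i,\qquad d_{i,3}=8Q-2q_i . \]
The $q_i$ are the familiar progression-free set obtained from a parabola.

\begin{lemma}\label{sums}
A collection of the numbers $d_{i,p}$ sums to $T$ iff it is $d_{i,1},d_{i,2},d_{i,3}$ for some $i$.
\end{lemma}

\begin{proof}
These triples do sum to $T$. Conversely, all the numbers lie strictly between $5Q$ and $8Q$, so there must be three summands. Their $q$-terms total less than $Q$ in absolute value, so their coefficients of $Q$ sum to $19$ and must be $5,6,8$. Then $q_i+q_j=2q_l$ for their indices. As $|i+j-2l|<2m$, this gives $i+j=2l$ and $i^2+j^2=2l^2$. Hence $i=j=l$.
\end{proof}

\begin{theorem}\label{theta}
If $\Gamma=\Gamma^\circ$ is not complementive, then $\DS(\Gamma)$ is $\Theta_2^p$-hard.
\end{theorem}

\begin{proof}
We reduce from Conditional 3-SAT, with $r=n+T$.

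\emph{Independent sets.} For each variable $v_j$ and value $\epsilon$, build a graph $H_{j,\epsilon}$ whose vertices carry positive values. It consists of the following parts, and vertices in different parts are always adjacent. One part is a single vertex of value $T$. There is one more part for each $(i,p)$ such that $v_j=\epsilon$ falsifies the $p$-th literal of $C_i$. This part consists of a copy of $G_i$ and $d_{i,p}-\kappa$ isolated vertices, all of value $1$, and one isolated vertex of value $T-d_{i,p}$.

An independent set of $H_{j,\epsilon}$ lies in one part and has value at most $T$. The sizes of the independent sets of value $T$ are exactly $1$ and the numbers $1+d_{i,p}$ for the parts with $C_i$ active.

For an assignment $e\in\{0,1\}^n$, let $H_e$ be the disjoint union of the $H_{j,e_j}$. It has an independent set of size $r$ and value at least $nT$ iff $T$ is a sum of numbers $d_{i,p}$ belonging to false literals of active clauses, at most one for each variable. By Lemma~\ref{sums}, this happens iff $e$ falsifies an active clause.

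\emph{Unions of sets.} Let $V$ be the total value of all vertices of all $2n$ graphs, and let $D$ be $V$ times the number of these vertices. Give each vertex $u$ a set $S_u$ of $D+\mathrm{val}(u)$ elements. The two ends of each edge share $V$ elements that lie in no other set, and all remaining elements are private. If a vertex set $J$ spans $E(J)$ edges, then
\[ \Bigl|\bigcup_{u\in J}S_u\Bigr|=D|J|+\mathrm{val}(J)-V\cdot E(J). \]
For $|J|\le r$, this is at most $Dr$ unless $J$ is independent and $|J|=r$. Let $U_e$ be the largest size of the union over sets $J$ of at most $r$ vertices of $H_e$. We conclude that
\begin{equation}\label{cover}
U_e<Dr+nT\iff e\text{ satisfies all active clauses.}
\end{equation}

\emph{The formula.} Build a bipartite graph $K$ with one component for each $j$. Put the vertices of $H_{j,0}$ on the left and those of $H_{j,1}$ on the right, give them weight $0$, and join the two sets completely. Represent each element by $r+1$ vertices of weight $1$, adjacent to the vertices $u$ whose sets $S_u$ contain it.

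By (K1), the reversible models of $\phi_K$ correspond to the assignments $e$, with the vertices of $H_e$ as sources. By (K2), the cheapest repair flips the broken variables and the neighbors of the broken sources. Breaks at vertices of $H_e$ cost $r+1$ for each element in the union of their sets. Any other break adds at most $1$, since it is at a sink or at a source whose neighbors have weight $0$. So the worst cost lies between $(r+1)U_e$ and $(r+1)U_e+r$.

Put $s=(r+1)(Dr+nT)-1$. By \eqref{cover}, a robust model exists iff the active clauses are satisfiable. Lemma~\ref{weights} removes the weights. In type B, we apply it to the language $\{x\vee y\}$ and then express each clause in $\Gamma$.
\end{proof}

\subsection{Finding $\delta(r,s)$-models for Horn-SAT and other non-complementive languages}

In this section $\Gamma$ has type A, B or C. We aim to store the assignment $a$ of Lemma~\ref{encode} in the model, and to make a cheap repair exhibit a vertex cover. Constants are not available, since every variable must be able to flip. We simulate them by variables that the adversary will break and by variables that are expensive to flip.

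The \emph{labels} are $0,a_1,\dots,a_n$ and, in types B and C only, their negations $1,\neg a_1,\dots,\neg a_n$. When each variable has a label, let $X_a$ give each variable the value of its label under $a$. A \emph{labelled formula} is one for which every $X_a$ is a reversible model. It may contain $x\to y$ for equal labels in types A and C, and $x\vee y$ for opposite labels in types B and C.

For each label $\lambda$, reserve two variables with that label: the \emph{trigger} $g_\lambda$ and the \emph{anchor} $h_\lambda$. An assignment is \emph{normal} for $a$ if, relative to $X_a$, it flips every trigger and no anchor. Thus one of $g_\lambda,h_\lambda$ has normal value $0$ and the other has normal value $1$.

A \emph{gadget} is a labelled formula on triggers, anchors, some distinguished \emph{ports}, and private variables. It \emph{realizes}, for a given $a$, the set of values that its normal models take on the ports. The first gadget starts from a standard argument about relations that are not Horn \citep[compare][]{schaefer}.

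\begin{lemma}\label{edge}
Suppose that $\Gamma$ is not bijunctive. After possibly exchanging $0$ and $1$ in type A, there is a gadget with ports $x,y$ of label $0$ that realizes $x\vee y$ for every $a$.
\end{lemma}

\begin{proof}
Take a non-bijunctive $R\in\Gamma$ and a reversible $t\in R$, constant in type A. The relation $R'=\{u\oplus t:u\in R\}$ is not closed under majority, so it is not closed under both $\wedge$ and $\vee$. Replacing $t$ by $\bar t$ if necessary, assume that it is not closed under $\wedge$. In type A, exchange $0$ and $1$ if necessary so that $t=0$.

Choose $u,v\in R'$ with $u\wedge v\notin R'$ at the least Hamming distance. Let $z\in R'$ agree with $u$ and $v$ wherever these agree. We claim that $z=v$ or $z\ge u$. If $z\ne v$, then $z$ is closer to $u$ than $v$ is, so $u\wedge z\in R'$. If also $u\wedge z\ne u$, then $u\wedge z$ is closer to $v$ than $u$ is. This gives $u\wedge v=(u\wedge z)\wedge v\in R'$, a contradiction.

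Form one $R$-constraint. At a coordinate $j$ with $u_j=v_j$, put $h_{t_j}$ if the common value is $0$ and $g_{t_j}$ if it is $1$. At every other coordinate $j$, put a new variable of label $t_j$. Since $u$ and $v$ are incomparable, we can choose a port $p$ at a coordinate with $u_j>v_j$, and a port $q$ at one with $u_j<v_j$. By the claim, a normal model flips at least one port. Moreover, it can flip either port without the other.

In type A, the ports have label $0$. Adding $p\to x$ and $q\to y$ realizes $x\vee y$.

In types B and C, the gadget has a \emph{mirror image}. To obtain it, negate all labels, and replace $g_\lambda$ by $h_{\neg\lambda}$ and $h_\lambda$ by $g_{\neg\lambda}$. The mirror image realizes the same relation.

Suppose that $p,q$ have equal labels. The realized relation contains $01$ and $10$ and omits $00$ or $11$. If it contains $11$, use the version with labels $0$. Otherwise use the version with labels $1$, and add $x\vee p$ and $y\vee q$.

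Suppose instead that, say, $p$ has label $0$ and $q$ has label $1$. The realized relation contains $00$ and $11$ and omits $01$. The gadget on $(p,q)$ and its mirror image on $(q,p)$ together realize $p=q$. Add $x\vee q$ and take $y=p$.
\end{proof}

The second gadget reads a bit of the stored assignment. It is the only place where the failure of rigidity is used.

\begin{lemma}\label{sensor}
Suppose that $\Gamma$ is not rigid, and make the exchange of Lemma~\ref{edge}. For each $i$ and $\epsilon$, there is a gadget with one port, of label $0$, that realizes $\{1\}$ when $a_i=\epsilon$ and $\{0,1\}$ otherwise.
\end{lemma}

\begin{proof}
Take a non-rigid $R\in\Gamma$ and a reversible $t\in R$, with $t=0$ in type A. Write $R$ as a product of indecomposable factors. One factor has more than two reversible tuples. Changing $t$ on a suitable nonempty proper subset $J$ of that factor's coordinates therefore gives another reversible tuple of $R$. Let $I$ consist of all coordinates of $R$ outside $J$. Then $R$ contains
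\begin{equation}\label{four}
(t_I,t_J),\quad(t_I,\bar t_J),\quad(\bar t_I,t_J),\quad(\bar t_I,\bar t_J).
\end{equation}
Also, $R$ is not the product of its projections $R_I$ and $R_J$, since that would decompose the factor. So there are $u\in R_I$ and $\beta,\gamma\in R_J$ with $(u,\beta)\notin R$ and $(u,\gamma)\in R$.

In type B we can arrange that $\gamma$ is the all-$1$ tuple $\mathbf1$. If $(\mathbf1,\beta)\notin R$, replace both $u$ and $\gamma$ by $\mathbf1$. If $(\mathbf1,\beta)\in R$, interchange the roles of $I$ and $J$, and of $u$ and $\beta$.

The set $\{u':(u',\beta)\in R\}$ is nonempty and omits $u$. Order $I$, and let $l$ be the first coordinate such that no member of this set agrees with $u$ up to and including $l$. Label the coordinates in $I$ by $t_I$ or by $\bar t_I$, whichever gives $l$ the label $0$. Label $j\in J$ by $a_i$ if $t_j=0$, and by $\neg a_i$ otherwise. By \eqref{four}, an $R$-constraint on variables with these labels is a labelled formula.

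For $\lambda\in\{a_i,\neg a_i\}$ and $c\in\{0,1\}$, let $e^c_\lambda$ be the one of $g_\lambda,h_\lambda$ whose normal value is $c$ when $a_i=\epsilon$. Its normal value is $1-c$ otherwise. Fill a coordinate $j\in J$ of label $\lambda$ as follows, where $z_j$ is new and has label $\lambda$:
\begin{center}
\begin{tabular}{l|l|l}
 & $\beta_j=1$ & $\beta_j=0$\\ \hline
types A, C & $z_j$, with the clause $e^1_\lambda\to z_j$ & $z_j$, with the clause $z_j\to e^0_\lambda$\\
type B & $z_j$, with the clause $z_j\vee e^0_{\neg\lambda}$ & $e^0_\lambda$ itself
\end{tabular}
\end{center}
When $a_i=\epsilon$, this forces the value $\beta$ on $J$. Otherwise it permits $\gamma$.

Fill the coordinates of $I$ before $l$ with triggers or anchors of the right labels whose normal values agree with $u$. Put a port $z$ at $l$, and new variables after it. This gadget realizes $\{1-u_l\}$ when $a_i=\epsilon$, and a set containing $u_l$ otherwise. Neither set depends on $\epsilon$.

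If the two sets are $\{1\}$ and $\{0,1\}$, we are done. If not, one of them is $\{0\}$ and the other contains $1$. Using the construction for $1-\epsilon$ if necessary, assume that $\{0\}$ occurs when $a_i=\epsilon$. Now join $z$ to a new port by the gadget of Lemma~\ref{edge}.
\end{proof}

\begin{theorem}\label{horn}
Let $\Gamma=\Gamma^\circ$ be neither complementive nor bijunctive. Then $\DS(\Gamma)$ is $\Pi_2^p$-hard. If $\Gamma$ is not rigid, it is $\Sigma_3^p$-hard.
\end{theorem}

\begin{proof}
Take $\Psi$, with $n=0$ for the first claim, and obtain $F^*$ and $r$ from Lemma~\ref{encode}. Apply the textbook reduction to vertex cover \citep{gj}. Its graph $G$ has an edge between the two literals of each variable, and a triangle for each clause, with each corner joined to its literal. Let $\kappa$ be the number of variables plus twice the number of clauses. The sets of literal vertices in covers of size at most $\kappa$ are exactly the sets of true literals of models of $F^*$.

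\emph{Modules.} The triggers and the inputs are shared variables of weight $0$. Inputs have label $0$ in type A and label $1$ otherwise. A \emph{module} has its own anchors, of weight $\kappa+1$, and a variable of label $0$ and weight $1$ for each vertex of $G$. It contains:
\begin{itemize}
\item[-] the gadget of Lemma~\ref{edge} on each edge of $G$;
\item[-] for each $i$ and $\epsilon$, the gadget of Lemma~\ref{sensor} on the literal of $a_i$ that is true when $a_i=\epsilon$;
\item[-] for each input $x$, with positive literal vertex $v$, the \emph{link} $x\to v$ in type A, or $x\vee v$ otherwise.
\end{itemize}
A link says precisely that $v$ flips if $x$ does. Private variables of gadgets have weight $0$. Let $\omega$ be the total weight of a module. Take $N$ modules, disjoint apart from the shared variables, where
\[ N=(2\omega+1)r+1,\qquad s=\kappa N+(2\omega+1)r=(\kappa+1)N-1 . \]

\emph{Enforcing the labels.} Call the variables introduced so far \emph{old}. Build a forest $K$ as follows. For each $\mu\in\{0,a_1,\dots,a_n\}$, take two adjacent new \emph{hubs}, $\eta_\mu$ on the left and $\eta_{\neg\mu}$ on the right. Join each old variable $v$, of label $\lambda$, to $\eta_\lambda$ by a path with one new middle vertex $v^*$. These new vertices have weight $0$. Attach $s+1$ \emph{pendant} vertices of weight $1$ to whichever of $\eta_0,\eta_1$ is a sink when $\eta_0=0$. Add $\phi_K$ to the formula.

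By (K1), a reversible model with $\eta_0=0$ agrees with some $X_a$ on the old variables, and each $X_a$ extends to such a model.

\emph{A robust model yields a good $a$.} If $\eta_0=1$, the hub with the pendants is a source, and breaking it costs more than $s$. So the model extends some $X_a$. Suppose that $a$ is not good. Break all the triggers, of which there are at most $d$, and the inputs given by Lemma~\ref{encode}(ii). Consider a repair and any module. If an anchor flips, the module costs at least $\kappa+1$. If not, the repair is normal on the module. The flipped vertices then form a cover of $G$ that contains the true literals of $a$ and the positive literals of the broken inputs. Such a cover has at least $\kappa+1$ vertices. So the modules cost at least $s+1$ in total, a contradiction.

\emph{A good $a$ yields a robust model.} Take the extension of $X_a$, and let $|B|\le r$. Obtain $B_0$ from $B$ by replacing each $v^*$ by $v$ and discarding hubs and pendants. A module is \emph{touched} if one of its unshared variables is in $B_0$. Choose an $a$-answer to the inputs in $B_0$, and a corresponding cover of size at most $\kappa$.

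Flip all triggers and the inputs in $B_0$. In each untouched module, use a normal model whose flipped vertices form this cover. In each touched module, flip every unshared variable. Its gadgets then hold because $X_a$ is reversible, and its links hold because every vertex has flipped. Finally, flip all new sinks and all new variables in $B$.

To check (K2), we need only consider an old sink $v$ next to a flipped source. That source is $v^*$, so $v^*\in B$, and hence $v\in B_0$ has flipped. We have a repair of $B$. Since the pendants are sources, it costs at most $\kappa N+\omega r+r\le s$.

\emph{Removing the weights.} Lemma~\ref{weights} finishes the proof unless $\Gamma$ has type B and is not upward closed. In that case, choose $R\in\Gamma$, $u\in R$ and a coordinate $i$ with $u_i=0$, such that the tuple $u^+$ obtained by setting this coordinate to $1$ is not in $R$. Choose a reversible $t\in R$ with $t_i=0$. Let $\nu$ be the number of variables, and put $W=3\nu+r+1$ and $s'=Ws+3\nu$.

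Replace each pendant by $W$ pendants. Give each module variable $z$ of positive weight, with label $\lambda$, the following \emph{ballast}. It consists of new variables $z'',p_l$ of label $\lambda$ and $z',q_l$ of label $\neg\lambda$, for $1\le l\le Ww(z)$, and the clauses
\[ z\vee z',\qquad p_l\vee z',\qquad z\vee q_l,\qquad z''\vee g_{\neg\lambda}. \]
For each $l$, it also has an $R$-constraint with $z$ at coordinate $i$. At $j\ne i$, this constraint has $p_l$, $z'$, $z''$ or $g_{\neg\lambda}$, according as $(t_j,u_j)$ is $(0,0)$, $(1,1)$, $(0,1)$ or $(1,0)$.

The ballast is a labelled formula. Its clauses force a reversible extension of $X_a$ to follow the labels. Once the triggers have flipped, it behaves as follows.
\begin{enumerate}
\item If $z$ does not flip, no $p_l$ or $q_l$ needs to. Set $z'=z''=1$. The $R$-constraints read $u$ if $X_a(z)=0$, and $\mathbf1$ if $X_a(z)=1$.
\item If $z$ flips, it is enough to flip the whole ballast. If $X_a(z)=0$, the $q_l$ may be left alone.
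\item If $z$ flips, at least $Ww(z)$ ballast variables must flip. When $X_a(z)=1$, all the $q_l$ must. When $X_a(z)=0$, we have $g_{\neg\lambda}=0$ and $z''=1$. Then $p_l=0$ would force $z'=1$ and produce $u^+$, so all the $p_l$ must flip.
\end{enumerate}
Suppose that $a$ is good. Treat a break in the ballast of $z$ as a break at $z$, and use the repair above. By 1 and 2, it extends to a repair of size at most $W(\kappa N+2\omega r)+3\nu\le s'$.

Conversely, a $\delta(r,s')$-model is reversible. It has $\eta_0=0$ because there are more than $s'$ pendants, so it extends some $X_a$. If $a$ were not good, then by 3 the break set above would force at least $W(s+1)>s'+r$ flips.
\end{proof}

\subsection{Finding $\delta(r,s)$-models for complementive languages}\label{compl}

Here we use two classical facts. First, a nonempty relation can be defined from $\Gamma$ by conjunction, equality and existential quantification iff it is preserved by every operation that preserves $\Gamma$ \citep{geiger}. Second, there are six Boolean clones containing negation \citep{post}. They consist of all functions, of the affine functions, of the functions depending on at most one variable, and of the self-dual members of each of these three. For complementive $\Gamma$, it follows that:
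\begin{itemize}
\item[(P1)] if $\Gamma$ is not affine, every complementive $0$-valid relation is definable;
\item[(P2)] if $\Gamma$ is not bijunctive, every homogeneous linear equation with an even number of terms is definable.
\end{itemize}
Lemma~\ref{types} lets us eliminate equality from these definitions.

A \emph{compound constraint} is such a definition applied to some \emph{arguments}. Its quantified variables become private variables of weight $0$, which can also be broken. Given a break set $B$, choose for each member a compound constraint in which it occurs, and let $\widehat B$ be the set of arguments of the chosen constraints. To repair $B$, it is enough to give values to the arguments that satisfy all the defined relations and flip $\widehat B$. Indeed, in a chosen constraint we can then flip every private variable, because $\Gamma$ is complementive. In the other constraints no private variable is broken.

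The next proof adapts the device of \citet{gpr} in which one extra variable switches off all the clauses.

\begin{theorem}\label{nae}
If $\Gamma=\Gamma^\circ$ is complementive and not affine, then $\DS(\Gamma)$ is $\Sigma_3^p$-hard.
\end{theorem}

\begin{proof}
Take $F^*$ and $r$ from Lemma~\ref{encode}, and put $s=2r$ and $N=2r+1$. Use the variables $a_1,\dots,a_n$, the inputs and a variable $g$, all of weight $0$. For $1\le l\le N$, take a variable $h_l$ of weight $1$ and a copy $y^l$ of $y$ of weight $0$. For each clause $C$ of $F^*$, impose
\begin{equation}\label{switch}
(g=h_l)\ \vee\ C(a\oplus h_l,\,x\oplus h_l,\,y^l\oplus h_l).
\end{equation}
For each $v$ that is an input or one of the $h_l$, take $z_{v,0}$ of weight $0$ and $z_{v,1},\dots,z_{v,N}$ of weight $1$, and impose
\begin{equation}\label{tie}
(g=v)\ \vee\ (z_{v,0}=z_{v,j})\qquad(1\le j\le N).
\end{equation}
These are compound constraints by (P1). The arguments of each include at most one input and have total weight at most $2$.

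Let $X$ be robust. Complementing it if necessary, assume that $X(g)=0$. If $X(v)=1$ for some $v$ in \eqref{tie}, then breaking $g$, $v$ and $z_{v,0}$ forces all the $z_{v,j}$ to flip, at a cost above $s$. So all inputs and all $h_l$ are $0$. Let $a^*$ be the complement of $X(a)$. If $a^*$ is not good, break $g$, all the $a_i$ and the inputs from Lemma~\ref{encode}(ii). A repair of cost at most $s$ leaves some $h_l$ at $0$. Then \eqref{switch} gives an $a^*$-answer, a contradiction.

Conversely, let $a^*$ be good. Let $X(a)$ be its complement, set all other arguments to $0$, and extend to a model. For $|B|\le r$, the set $\widehat B$ has weight at most $2r$ and contains at most $r$ inputs. Choose an $a^*$-answer to these inputs. Flip $\widehat B$, $g$ and all the $a_i$. Use the answer for the inputs, and for each $y^l$ with $h_l\notin\widehat B$. No variable of such a $y^l$ lies in $\widehat B$. Leave all other arguments alone.

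Constraint \eqref{switch} holds by its first alternative if $h_l\in\widehat B$, and by its second otherwise. Constraint \eqref{tie} holds by its first alternative if $v\in\widehat B$. Otherwise no $z_{v,j}$ has flipped. The cost is at most $2r$, so $X$ is robust. Now apply Lemmas~\ref{types} and~\ref{weights}.
\end{proof}

\subsection{Finding $\delta(r,s)$-models for Affine-SAT}

A linear equation cannot be switched off, so we charge for violations instead. We use a standard count. Among the seven nonempty sums of three bits, exactly three vanish if some bit is $1$, and all seven vanish otherwise.

\begin{theorem}\label{affine}
If $\Gamma=\Gamma^\circ$ is affine and not bijunctive, then $\DS(\Gamma)$ is $\Pi_2^p$-hard.
\end{theorem}

\begin{proof}
By Lemma~\ref{basic}(iii), $\Gamma$ is complementive, so the conventions of Section~\ref{compl} apply. Use Lemma~\ref{encode} with $n=0$, and let $F^*$ have $\mu$ clauses. Put
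\[ \omega=10\mu+1,\qquad N=\omega r+1,\qquad s=3\mu N+\omega r=(3\mu+1)N-1 . \]
The inputs and a variable $g$ are shared and have weight $0$. For $1\le l\le N$, module $l$ has a variable $h_l$ of weight $3\mu+1$ and a copy $y^l$ of $y$ of weight $0$. For each clause $\ell_1\vee\ell_2\vee\ell_3$ of $F^*(x,y^l)$ and each nonempty $J\subseteq\{1,2,3\}$, it has a new variable $e$ of weight $1$ and the equation
\[ e=g\oplus\bigoplus_{j\in J}\ell_j\oplus\theta h_l . \]
Here a negative literal $\neg v$ is written as $v\oplus g$, and $\theta\in\{0,1\}$ is chosen so that the right side has an odd number of terms. This is a compound constraint by (P2). We count $g$ and $h_l$ among its arguments in every case. A module has total weight $\omega$. When $g=1$ and $h_l=0$, a true clause sets three of its variables $e$ to $1$, and a false clause sets all seven.

All models of an affine formula are equally robust, so consider one in which every argument is $0$. If $\Psi$ is false, break $g$ and the inputs from Lemma~\ref{encode}(ii). In each module, either $h_l$ flips or some clause is false. The cost is at least $(3\mu+1)N>s$.

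If $\Psi$ is true and $|B|\le r$, choose an answer to the at most $r$ inputs in $\widehat B$. Set $g=1$ and give the inputs their values in the answer. If $h_l\notin\widehat B$, keep $h_l=0$ and use the answer for $y^l$. In the at most $r$ other modules, set $h_l$ and all of $y^l$ to $1$. Let the equations determine the variables $e$. In a chosen constraint, the right side is a sum of an odd number of ones, so $e$ flips too. Thus all of $\widehat B$ flips, at a cost of at most $3\mu N+\omega r=s$. Now apply Lemmas~\ref{types} and~\ref{weights}.
\end{proof}

\subsection{Completing the classification}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{upper} gives the upper bounds. In case (b), $\Gamma^\circ$ is rigid and not affine, so it is not complementive by Lemma~\ref{basic}(iv), and Theorem~\ref{theta} applies. In case (c), Theorem~\ref{affine} applies if $\Gamma^\circ$ is affine. Otherwise $\Gamma^\circ$ is again not complementive, and Theorem~\ref{horn} applies. In case (d), $\Gamma^\circ$ is not bijunctive. Use Theorem~\ref{nae} if it is complementive and Theorem~\ref{horn} if it is not.
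\end{proof}

\begin{corollary}
With $r$ and $s$ in the input, the existence of a $\delta(r,s)$-model is $\Sigma_3^p$-complete for general, Horn, dual-Horn, $0$-valid and $1$-valid CNF formulas. It is $\Pi_2^p$-complete for affine formulas and $\Theta_2^p$-complete for 2-SAT formulas.
\end{corollary}

\begin{proof}
The clause $x\wedge y\to z$ is Horn, $0$-valid and $1$-valid, and exchanging $0$ and $1$ makes it dual-Horn. Example~\ref{ex} therefore gives all the lower bounds. The clauses of 2-SAT form a finite language in case (b). The general and affine upper bounds in Lemma~\ref{upper} do not need a bound on the arity.
\end{proof}

\begin{remark}
\citet{roy} assumes that each variable occurs with both signs, that no clause repeats a variable, and that there are no unit clauses. Our lower bounds for CNF formulas hold under these conventions. They can all be obtained from clauses of type A, which never simplify to unit clauses. For these, Lemma~\ref{weights} joins every variable to a copy by two implications.
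\end{remark}

\section{Future Work}\label{future}

Case (a) of Theorem~\ref{main} leaves the instances with $r<k$ unclassified within NP. Such instances include ordinary satisfiability, and their models need not be reversible, so our methods do not apply to them. We have also treated only exact budgets. It would be interesting to know which of the lower bounds survive when the least sufficient $s$ is wanted only within a constant factor.

\end{document}
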